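# LOCAL POLYNOMIAL ESTIMATION OF LYAPUNOV EXPONENTS FOR BOUNDED ANALYTIC ARCH TIME SERIES: STRONG CONSISTENCY AND THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local linear estimates of partial derivatives are used to estimate all the Lyapunov exponents of a nonlinear ARCH series of order $d$. The series is assumed bounded and geometrically mixing, with a bounded innovation density, analytic mean and volatility functions, volatility bounded below, and an oldest lag whose effect is not negligible. The estimates converge almost surely at the rate $1/\ln n$, with constants that are uniform over the model class. Neither invertibility of the map, irreducibility of its Jacobians, nor a gap between the exponents is required. For every $d\ge2$ the rate is minimax once the class is large enough, and distinguishing a nonpositive top exponent from one of at least $\delta$ takes $\exp\{\Theta(1/\delta)\}$ observations. The main step is a uniform $\sqrt N$ bound for the fluctuations of products of $N$ analytic matrices along a Markov chain. It also gives the optimal modulus of continuity of their Lyapunov exponent in any dimension greater than one.

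**Keywords.** Lyapunov exponents; local polynomial fitting; nonlinear ARCH processes; products of random matrices; strong consistency; minimax rates.

## 1. INTRODUCTION

Let $\{X_t\}$ be a stationary solution of the nonlinear autoregressive conditional heteroskedastic (ARCH) equation

$$X_t=f_1(\boldsymbol X_{t-1})+f_2(\boldsymbol X_{t-1})e_t,\qquad \boldsymbol X_{t-1}=(X_{t-1},\ldots,X_{t-d}).\tag{1.1}$$

With $e_t$ held fixed, the Jacobian of the map $\boldsymbol X_{t-1}\mapsto\boldsymbol X_t$ is a companion matrix $J_t$. It has ones on the subdiagonal, and its first row is

$$\nabla f_1(\boldsymbol X_{t-1})+\{X_t-f_1(\boldsymbol X_{t-1})\}\frac{\nabla f_2(\boldsymbol X_{t-1})}{f_2(\boldsymbol X_{t-1})}.\tag{1.2}$$

The Lyapunov exponents $\lambda_1\ge\cdots\ge\lambda_d$ are defined by

$$\Lambda_k=\lambda_1+\cdots+\lambda_k=\lim_{N\to\infty}\frac1N E\ln\|\wedge^k(J_N\cdots J_1)\|,\tag{1.3}$$

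where $\wedge^k$ is the $k$th exterior power. Its norm is the product of the $k$ largest singular values. The series is called chaotic when $\lambda_1>0$. We wish to estimate the exponents from $X_{1-d},\ldots,X_n$.

Masry (1996) obtained uniform almost sure rates for local polynomial estimates of a time series regression function and its partial derivatives, with the identification of (1.1) as a principal application. A major use of such derivative estimates has been the detection of chaos, by substituting them in (1.3). This Jacobian method is described by Eckmann and Ruelle (1985) and was developed for noisy series by McCaffrey *et al.* (1992) and Nychka *et al.* (1992). Lu and Smith (1997) used local polynomials for exponents over a fixed horizon. Whang and Linton (1999) and Shintani and Linton (2004) proved asymptotic normality under conditions on the sensitivity of the matrix product to its factors.

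That sensitivity is the central difficulty, because a Lyapunov exponent need not depend regularly on the matrices. For independent invertible matrices, Le Page (1989) proved Hölder continuity under irreducibility and a gap between the top two exponents. Without these two assumptions, continuity is due to Bocker and Viana (2017) in dimension two and to Avila, Eskin and Viana (2023) in all dimensions. Malheiro and Viana (2015) treated finite Markov chains in dimension two. Moduli of continuity in dimension two were obtained by Tall and Viana (2020) and Duarte and Klein (2020). These results do not cover (1.2), whose matrices are dependent and, for maps with folds, singular on part of the state space. We are not aware of an earlier uniform rate for estimating (1.3) with $d\ge2$ that does without a regularity assumption on the product.

This paper determines that rate for the bounded analytic models specified in Condition 3 below. There are three main results.

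1. For analytic matrices whose determinant is not uniformly small, driven by a geometrically mixing Markov chain with bounded transition density on a cube, the logarithm of the norm of an $N$-fold product is within $O(\sqrt N)$ of $N\lambda$ in every $L^p$. The constant is uniform over the class. Consequently a perturbation of size $\varepsilon$ within the class changes $\lambda$ by at most $C/\ln(1/\varepsilon)$.
2. An estimator built from local linear fits attains the rate $1/\ln n$ for all $d$ exponents.
3. For $d\ge2$ no estimator has a better uniform rate, even on a one-parameter family at the boundary of chaos.

Thus the derivatives can be learned at a polynomial rate while the exponents, in the worst case, cannot. We also show that the uniform upper bound becomes false if analyticity is replaced by bounds on derivatives of all orders.

Three ideas are borrowed. Separating time scales according to the distance from a reducible system is due to Duarte and Klein (2020), for independent $2\times2$ matrices. Estimates for small values of analytic functions are standard for quasi-periodic products (Goldstein and Schlag, 2001). The example in the lower bound is a form of the "coupling sensitivity" observed by Daido (1984); see Giacomin and Greenblatt (2022) for a rigorous treatment of independent positive $2\times2$ matrices.

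The estimator is constructed as follows. Put $h=1/\lfloor n^{1/(3d+9)}\rfloor$ and divide $[-1,1]^d$ into cubic cells of side $h$. In the cell with center $\boldsymbol x$, for $i=1,2$, let $(\hat m_i,\hat{\boldsymbol g}_i)$ minimize

$$\sum_{t=1}^n\{X_t^i-m-\boldsymbol g\cdot(\boldsymbol X_{t-1}-\boldsymbol x)\}^2\,I(\boldsymbol X_{t-1}\in\text{cell}).\tag{1.4}$$

These are local linear estimates of $m_1=f_1$, $m_2=f_1^2+f_2^2$ and their gradients. Using the cell that contains $\boldsymbol X_{t-1}$, let $\hat J_t$ be the companion matrix with first row

$$\hat{\boldsymbol g}_1+(X_t-\hat m_1)\frac{\hat{\boldsymbol g}_2-2\hat m_1\hat{\boldsymbol g}_1}{2(\hat m_2-\hat m_1^2)}.\tag{1.5}$$

Set $\hat J_t=I$ if this is undefined. For a block length $N$, put

$$\hat\Lambda_k=\operatorname*{median}_{1\le i\le n/N}\ \frac1N\ln\|\wedge^k(\hat J_{iN}\cdots\hat J_{(i-1)N+1})\|,\tag{1.6}$$

truncated to $[-\ln n,\ln n]$. Finally let $\hat\lambda_k=\hat\Lambda_k-\hat\Lambda_{k-1}$, with $\hat\Lambda_0=0$. The optimal block length will be of order $\ln^2n$.

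Section 2 bounds the error in a product of estimated matrices by the fluctuations of the true product. Section 3 bounds those fluctuations. Section 4 gives the rate of (1.6), and Section 5 proves its optimality.

## 2. THE ERROR IN A PRODUCT OF ESTIMATED MATRICES

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a sequence of square matrices $B_t$, put

$$B_{s,t}=B_t\cdots B_{s+1},\qquad B_{s,s}=I,\qquad \xi_B(s,t)=\ln\|B_{s,t}\|.$$

Given a real number $\lambda$, let $W_N(B)$ be the larger of

$$|\xi_B(0,N)-N\lambda|\qquad\text{and}\qquad\max_{0\le s\le t\le N}\{\xi_B(s,t)-(t-s)\lambda\}.\tag{2.1}$$

In the applications, $\lambda$ is the top exponent of $B$.

**LEMMA 1.** *There is an $L_0\ge2$, depending only on an upper bound for $|\lambda|$, with the following property. Suppose $L\ge L_0$, $N\le L^2$, $W_N(B)\le L/4$ and $\|\hat B_t-B_t\|\le e^{-L}$ for $1\le t\le N$. Then*

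$$|\xi_{\hat B}(0,N)-N\lambda|\le W_N(B)+1.$$

PROOF. Write $W=W_N(B)$ and expand the product in the differences $\hat B_t-B_t$. A term with $k$ differences contains $k+1$ unperturbed stretches, of total length $N-k$. Therefore

$$\|\hat B_{0,N}-B_{0,N}\|\le e^{N\lambda+W}\{(1+e^{W-L-\lambda})^N-1\}.$$

For large $L_0$ we have $Ne^{3W-L-\lambda}\le1/4$. The right-hand side is then at most $e^{N\lambda-W}/2\le\|B_{0,N}\|/2$. □

**LEMMA 2.** *Let $\{B_t\}$ be stationary, let $p>2$, and suppose $\|\xi_B(0,N)-N\lambda\|_p\le K\sqrt N$ for all $N$. Then $\|W_N(B)\|_p\le C_pK\sqrt N$.*

PROOF. Each subinterval of $(0,N]$ is a disjoint union of dyadic intervals, at most two of each length. Over the intervals of length $2^j$, the maximum of $|\xi_B(s,t)-2^j\lambda|$ has $L^p$ norm at most $(N/2^j)^{1/p}K2^{j/2}$. Use the subadditivity of $\xi_B$ and sum over $2^j\le N$. □

Once a $\sqrt N$ bound is available, these lemmas allow errors of size $e^{-L}$ in products of length proportional to $L^2$.

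We shall also use a moment inequality. Suppose a process has strong mixing coefficients $\alpha(k)\le Me^{-k/M}$. Let $t_0<\cdots<t_k$ be integers, and let $\zeta_i$ depend on the process at times $t_{i-1}-d,\ldots,t_i$, with $d\ge0$ fixed. The Rosenthal inequality for mixing sequences (Doukhan, 1994, Section 1.4.1) gives

$$\Big\|\sum_{i=1}^k(\zeta_i-E\zeta_i)\Big\|_p\le C(p,d,M)\sqrt k\,\max_i\|\zeta_i\|_{2p},\qquad p\ge2.\tag{2.2}$$

## 3. UNIFORM FLUCTUATION BOUNDS FOR PRODUCTS OF ANALYTIC MATRICES

### 3.1. *Main results*

Let $M\ge1$. A scalar or matrix function on $[-1,1]^k$ is called *$M$-analytic* if it extends holomorphically, with norm at most $M$, to the set where each coordinate lies within distance $1/M$ of $[-1,1]$.

CONDITION 1. $\{Y_t\}$ is a stationary Markov chain on $Q=[-1,1]^q$. It has a transition density bounded by $M$, and $\alpha(k)\le Me^{-k/M}$.

CONDITION 2. $A(y,y')$ is an $M$-analytic function on $Q^2$ with values in the complex $r\times r$ matrices, and $\max_{Q^2}|\det A|\ge1/M$.

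The determinant is allowed to have zeros. Put $A_t=A(Y_{t-1},Y_t)$ and $\lambda(A)=\lim N^{-1}E\xi_A(0,N)$.

**THEOREM 1.** *Under Conditions 1 and 2, for every $p\ge1$ there is a constant $C=C(p,q,r,M)$ such that*

$$\|\xi_A(0,N)-N\lambda(A)\|_p\le C\sqrt N\qquad\text{for all }N\ge1.\tag{3.1}$$

**THEOREM 2.** *Let Condition 1 hold and let $A$ and $A'$ satisfy Condition 2. If $\max_{Q^2}\|A-A'\|\le\varepsilon\le1/2$, then*

$$|\lambda(A)-\lambda(A')|\le\frac{C(q,r,M)}{\ln(1/\varepsilon)}.\tag{3.2}$$

REMARK 1. Exterior powers of $A$ again satisfy Condition 2, with a larger $M$, so both theorems extend to the lower exponents. The order in (3.1) is attained by independent scalars. The order in (3.2) is attained for every $r\ge2$; see Remark 3.

### 3.2. *Proofs*

In this section $c$ and $C$ denote positive constants that depend only on $q,r,M$ and on the order of the moment concerned.

**LEMMA 3.** *If $F$ is a scalar $M$-analytic function on $[-1,1]^k$, then for each $x^0$ in that cube*

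$$\Big[\int_{[-1,1]^k}\{\ln(M/|F|)\}^p\,dx\Big]^{1/p}\le C(p,k,M)\ln\{M/|F(x^0)|\}.$$

PROOF. We may assume $F(x^0)\ne0$. First let $k=1$, and let $g$ be the Green function of the $1/M$-neighborhood of $[-1,1]$. The Riesz decomposition gives $\ln(M/|F|)=H+\sum_jg(\cdot,z_j)$, where $H\ge0$ is harmonic and the $z_j$ are the zeros of $F$.

By Harnack's inequality, $H\le CH(x^0)$ on $[-1,1]$. The same holds for $g(\cdot,z_j)$ when $z_j$ is at distance at least $1/(2M)$ from the interval. For the other zeros, $g(x^0,z_j)\ge c$, while $g(x,z_j)\le\ln(C/|x-z_j|)$ has bounded $L^p$ norm on the interval. Minkowski's inequality proves the case $k=1$. Applying this case to one coordinate at a time proves the lemma. □

Apply Lemma 3 to $\det A$. Since $(Y_0,Y_1)$ has a bounded density,

$$\big\|\ln\|A_t^{\pm1}\|\big\|_p\le C,\qquad|\lambda(A)|\le C.\tag{3.3}$$

In particular, removing a bounded number of factors from the end of a product changes $\xi_A$ by a variable that is bounded in every $L^p$.

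We may therefore *group* a fixed number of consecutive states into one state and multiply the corresponding matrices. Conditions 1 and 2 persist with new constants, the determinant condition following from Lemma 3. The bound (3.1) for the grouped system implies (3.1) for $A$.

After grouping in pairs, the matrix at the repeated pair $(a,b)$ is $A(a,b)A(b,a)$. By Lemma 3 its determinant has modulus at least $c$ for some $(a,b)$. Changing $q$ and $M$, we may thus assume that for some $o\in Q$

$$S=A(o,o)\quad\text{satisfies}\quad|\det S|\ge1/M.\tag{3.4}$$

For $r\ge2$ we now define a measure of irreducibility. Let

$$\tau(y,y')=S^{-3}A(y',o)A(y,y')A(o,y).$$

Choose values $\tau_1,\ldots,\tau_{r^2}$ of this function, with repetitions allowed, such that every value on $Q^2$ is a linear combination of them with coefficients of modulus at most one. By Cramer's rule, a basis of maximal volume for the span of the values has this property.

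Put $\tau_i^{(j)}=S^{-j}\tau_iS^j$ and $\ell=r(r^2+2)$. Call

$$\Pi=\tau_{i_k}^{(j_k)}\cdots\tau_{i_1}^{(j_1)}\tag{3.5}$$

*admissible* if $j_1\ge0$, $j_{a+1}\ge j_a+3$ for all $a$, and $j_k+3\le\ell$. The empty product is included. For admissible $\Pi$, the matrix $S^\ell\Pi$ is the product of $A$ along a path of $\ell$ steps from $o$ to $o$. The path rests at $o$ except for excursions of three steps that start at times $j_1,\ldots,j_k$. Define

$$\eta=\min_{|v|=|w|=1}\ \max_{\Pi\ \text{admissible}}|w^*\Pi v|.\tag{3.6}$$

The next two lemmas show that $\eta$ controls both the distance from a reducible system and the amount of cancellation in long products.

**LEMMA 4.** *Let $\nu=r!$. There are a constant $\theta=\theta(r,M)>0$ and an orthogonal projection $P\ne0,I$ such that*

$$\|(I-P)TP\|\le C\eta^\theta$$

*for $T=S^\nu$ and for every $T=S^{-j}\tau(y,y')S^j$ with $0\le j<\nu$ and $y,y'\in Q$.*

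PROOF. We first treat an arbitrary tuple $(S,\tau_1,\ldots,\tau_{r^2})$ with $S$ invertible and $\eta=0$. Take unit vectors $v,w$ attaining the minimum. Let $V_t$ be the span of $v$ and of the admissible $\Pi v$ with $j_k+3\le t$. These spaces increase with $t$, and $V_\ell\perp w$. Hence $V_t=V_{t+r^2+2}$ for some $t\le\ell-r^2-2$.

The space $V_t$ is then invariant under $\tau_i^{(j)}$ for $t\le j<t+r^2$. Conjugation by $S$ is an invertible linear map on a space of dimension $r^2$. By the Cayley–Hamilton theorem, the invariance extends to all integers $j$. Thus the unital algebra $\mathcal B$ generated by all the $\tau_i^{(j)}$ is not the full matrix algebra. Moreover $S^{-1}\mathcal BS=\mathcal B$.

We claim that $\mathcal B$ and $S^\nu$ have a common invariant subspace other than $0$ and $\mathbb C^r$.

* If the radical $\mathcal N$ of $\mathcal B$ is nonzero, take $\mathcal N\mathbb C^r$.
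* If $\mathcal B$ is semisimple and $\mathbb C^r$ has several isotypic components, then $S$ permutes them. There are at most $r$ of them, so $S^\nu$ preserves each.
* Otherwise $\mathbb C^r=\mathbb C^a\otimes\mathbb C^b$ with $b\ge2$, and $\mathcal B$ consists of all matrices $T\otimes I$. Automorphisms of a matrix algebra are inner, so $S=S_1\otimes S_2$. Take $\mathbb C^a\otimes u$, where $u$ is an eigenvector of $S_2$.

For a general tuple, let $\kappa$ be the minimum over orthogonal projections $P\ne0,I$ of the largest of the norms $\|(I-P)TP\|$, where $T$ ranges over $S^\nu$ and the $\tau_i^{(j)}$ with $0\le j<\nu$. Both $\eta$ and $\kappa$ are continuous semialgebraic functions on the compact semialgebraic set of tuples with norms at most $C$ and $|\det S|\ge1/M$. We have shown that $\eta=0$ implies $\kappa=0$.

Under exactly these hypotheses, the Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, Corollary 2.6.7) gives $\kappa\le C\eta^\theta$. The choice of the $\tau_i$ extends the bound to all values of $\tau$. □

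For any matrix sequence $B$, define the loss at a junction by

$$D_B(s,u,t)=\xi_B(s,u)+\xi_B(u,t)-\xi_B(s,t)\ge0,\qquad s\le u\le t.$$

**LEMMA 5.** *If $\eta>0$, then $\|D_A(s,u,t)\|_p\le C(1+|\ln\eta|)$ for all $s\le u\le t$.*

PROOF. Put $u'=u+\ell+2$. If $t<u'$, use (3.3). Otherwise let $v$ be a leading left singular vector of $A_{s,u}$ and $w$ a leading right singular vector of $A_{u',t}$, chosen measurably. Then

$$\|A_{s,t}\|\ge\|A_{u',t}\|\,|w^*A_{u,u'}v|\,\|A_{s,u}\|,$$

and hence

$$D_A(s,u,t)\le C-\ln|w^*A_{u,u'}v|.\tag{3.7}$$

Fix $v$, $w$, $Y_u=y$ and $Y_{u'}=y'$. Regard $F=w^*A_{u,u'}v$ as a function of the $\ell+1$ intermediate states. It is $C$-analytic. Taking the first and last intermediate states equal to $o$ and using (3.6), we find

$$\max|F|\ge c\,\eta\,|\det A(y,o)|\,|\det A(o,y')|.$$

By Lemma 3, the $L^p$ norm of $\ln|F|$ with respect to Lebesgue measure in the intermediate states is at most

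$$C\big\{1+|\ln\eta|+\big|\ln|\det A(y,o)|\big|+\big|\ln|\det A(o,y')|\big|\big\},\tag{3.8}$$

uniformly in $v$ and $w$.

The past up to time $u$ determines $v$. Given that past, $(Y_{u+1},\ldots,Y_{u'})$ has density at most $M^{\ell+2}$. Given all the states up to time $u'$, the law of $w$ depends only on $Y_{u'}$. We may therefore replace the density by its bound and integrate over the intermediate states first.

It remains to integrate the $p$th power of (3.8) over $y$ and $y'$. Both determinants equal $\det S$ at $o$, so Lemma 3 and (3.4) complete the proof. □

**LEMMA 6.** *Let $B$ be a system satisfying Conditions 1 and 2, let $L\ge2$, and let $\lambda'$ be real. Suppose that for every $p$*

$$\|D_B(s,u,t)\|_p\le C_pL\quad\text{for all }s\le u\le t,\tag{3.9}$$

$$\|\xi_B(0,N)-N\lambda'\|_p\le C_p\sqrt N\quad\text{for }N\le L^2.\tag{3.10}$$

*Then (3.1) holds for $B$, with constants depending only on $q,r,M$ and the $C_p$, and not on $L$.*

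PROOF. By subadditivity, $E\xi_B(0,N)\ge N\lambda(B)$. By (3.9), $E\xi_B(0,kN)\ge kE\xi_B(0,N)-CkL$. Letting $k\to\infty$ gives

$$0\le E\xi_B(0,N)-N\lambda(B)\le CL.\tag{3.11}$$

Take $N=N_0=\lfloor L^2\rfloor$ and use (3.10). This yields $|\lambda(B)-\lambda'|\le C/L$, which proves (3.1) for $N\le N_0$.

For $N>N_0$, let $J$ be the least integer with $N/2^J\le N_0$. Bisect $(0,N]$ repeatedly, using the endpoints $\lfloor iN/2^j\rfloor$ at level $j\le J$. Then $\xi_B(0,N)$ equals the sum of $\xi_B$ over the $2^J$ final intervals, minus the losses at all the bisections.

Level $j$ contributes $2^j$ terms. They depend on consecutive intervals, and after centering each has $L^{2p}$ norm at most $CL$. Applying (2.2) at each level gives

$$\|\xi_B(0,N)-E\xi_B(0,N)\|_p\le CL\sum_{j\le J}2^{j/2}\le C\sqrt N.$$

Combine this with (3.11) and $L\le\sqrt N$. □

PROOF OF THEOREM 1. We use induction on $r$, for all $p,q,M$ simultaneously. For $r=1$ the result follows from (2.2) and (3.3).

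Let $r\ge2$ and assume (3.4). Let $\eta_0>0$ be a small constant, to be fixed below. If $\eta\ge\eta_0$, then Lemma 5 and (3.3) allow us to apply Lemma 6 with $L=2$ and $\lambda'=0$. Assume from now on that $\eta<\eta_0$.

*Step 1: a change of coordinates.* Put $G(y)=A(o,y)$, $\gamma(y)=\det\tau(o,y)$ and

$$\tilde A(y,y')=S\operatorname{adj}\{\tau(o,y')\}\,\tau(y,y'),$$

where adj denotes the adjugate. This function is $C$-analytic, and $\tilde A(o,o)=S$. The definition of $\tau$ gives, almost everywhere,

$$\tilde A(y,y')=\gamma(y')\,G(y')^{-1}A(y,y')G(y).$$

Group $\nu=r!$ states and set $B_t=\tilde A_{(t-1)\nu,t\nu}$. Then

$$\xi_B(s,t)=\xi_A(\nu s,\nu t)+\sum_{\nu s<u\le\nu t}\ln|\gamma(Y_u)|+R(s,t),\tag{3.12}$$

where $R(s,t)$ comes from the two end factors $G(Y_{\nu t})^{-1}$ and $G(Y_{\nu s})$. Since $G(o)=S$ and $\gamma(o)=1$, Lemma 3 bounds all moments of $R(s,t)$ and of $\ln|\gamma(Y_u)|$.

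By (2.2), it suffices to prove (3.1) for $B$. The sum in (3.12) cancels in $D_B$, so the bound of Lemma 5 also holds for $B$.

*Step 2: a nearby triangular system.* By the Cayley–Hamilton theorem, the adjugate of a bounded matrix is a polynomial in that matrix with bounded coefficients. Hence $B$ is $S^\nu$ times a polynomial, of bounded degree and with bounded coefficients, in matrices $S^{-j}\tau(y,y')S^j$ with $0\le j<\nu$. For the projection $P$ of Lemma 4,

$$\|(I-P)TT'P\|\le\|(I-P)TP\|\,\|T'\|+\|T\|\,\|(I-P)T'P\|.$$

Therefore $B'=B-(I-P)BP$ satisfies

$$\|B-B'\|\le C\eta^\theta\quad\text{on the real cube}.\tag{3.13}$$

In a fixed orthonormal basis $B'$ is block upper triangular. Its diagonal blocks $B^{(1)}$ and $B^{(2)}$ are $C$-analytic and have size less than $r$. On the constant path at $o$ we have $B=S^\nu$. If $\eta_0$ is small, $|\det B'|$ is therefore bounded below there, and so are the determinants of both blocks. The induction hypothesis and Lemma 2 apply to each block.

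Put $\lambda'=\max\{\lambda(B^{(1)}),\lambda(B^{(2)})\}$. The norm of $B'_{0,N}$ is at least that of either diagonal block. Its off-diagonal block has norm at most $C\sum_{t=1}^N\|B^{(1)}_{t,N}\|\,\|B^{(2)}_{0,t-1}\|$. Thus

$$|\xi_{B'}(0,N)-N\lambda'|\le W_N(B^{(1)})+W_N(B^{(2)})+\ln N+C.$$

It follows that $\lambda(B')=\lambda'$ and, by Lemma 2,

$$\|W_N(B')\|_p\le C\sqrt N\quad\text{for all }N\text{ and }p.\tag{3.14}$$

If $\eta=0$ then $B=B'$, and the proof is complete. Otherwise put $L=(\theta/2)\ln(1/\eta)$. Fix $\eta_0$ small enough that also $L\ge L_0$ and the bound in (3.13) is at most $e^{-L}$. By Step 1, (3.9) holds with this $L$. It remains to verify (3.10).

*Step 3: products of length at most $L^2$.* Let $N\le L^2$ and $\Delta=\xi_B(0,N)-N\lambda'$. We first prove the cruder bound

$$\|\Delta\|_p\le CL\quad\text{for every }p.\tag{3.15}$$

For $1\le k<N$, divide $(0,N]$ into $k$ nonempty intervals of length at most $2N/k$. Let $\Omega_k$ be the event that the quantity (2.1) for $B'$ is at most $L/4$ on each of them. By (3.14) and Markov's inequality, $\Pr(\Omega_k^c)\le C_ak^{-a}$ for every $a>0$.

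On $\Omega_k$, Lemma 1 applies to each interval. It gives $|\Delta|\le Z_k$, where $Z_k$ is $k(L/4+1)$ plus the sum of $k-1$ junction losses of $B$. By (3.9), $\|Z_k\|_{2p}\le CkL$. For $k=N$, let $\Omega_N$ be the whole space and $Z_N=|\Delta|$. Then $\|Z_N\|_{2p}\le CN$, by (3.3) applied to $B$.

Decomposing according to the first $k$ for which $\Omega_k$ occurs, we obtain

$$\|\Delta\|_p\le\|Z_1\|_p+\sum_{k=2}^N\|Z_k\|_{2p}\Pr(\Omega_{k-1}^c)^{1/(2p)}\le CL.$$

This is (3.15). Now use Lemma 1 on the event $\{W_N(B')\le L/4\}$ and (3.15) on its complement:

$$\begin{aligned}\|\Delta\|_p&\le\|W_N(B')\|_p+1+\|\Delta\|_{2p}\Pr\{W_N(B')>L/4\}^{1/(2p)}\\&\le C\sqrt N+CL\cdot\frac{4\|W_N(B')\|_{2p}}{L}\le C\sqrt N.\end{aligned}$$

Thus (3.10) holds, and Lemma 6 completes the induction. □

PROOF OF THEOREM 2. Put $L=\ln(1/\varepsilon)$. By (3.3) we may assume that $L$ is large. By Theorem 1 and Lemma 2, there is a $C_1\ge1$ such that for every $N$ the event

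$$W_N(A)\le C_1\sqrt N,\qquad|\xi_{A'}(0,N)-N\lambda(A')|\le C_1\sqrt N$$

has positive probability. Take $N=\lfloor L^2/(4C_1)^2\rfloor$. On this event Lemma 1 gives $N|\lambda(A)-\lambda(A')|\le2C_1\sqrt N+1$. □

## 4. STRONG CONSISTENCY OF THE ESTIMATED EXPONENTS AND ITS RATE

### 4.1. *Main results*

Let $\mathcal P(d,M)$ be the class of stationary solutions of (1.1) that satisfy the following condition.

CONDITION 3.

(a) The $e_t$ are identically distributed, and each is independent of the past. They have mean zero, variance one and a density bounded by $M$.

(b) $|X_t|\le1$ almost surely, and $\alpha(k)\le Me^{-k/M}$.

(c) The real functions $f_1$ and $f_2$ are $M$-analytic on $[-1,1]^d$, and $f_2\ge1/M$ there.

(d) $\max_{[-1,1]^d}(|\partial_df_1|+|\partial_df_2|)\ge1/M$.

The innovation density is unknown, and the stationary density need not be bounded below. Part (d) requires only that the oldest lag have an effect at some point of the cube.

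**THEOREM 3.** *For each $d\ge1$ and $M$ there are positive constants $c_0$ and $C$ such that, whenever $1\le N\le c_0\ln^2n$,*

$$\sup_{\mathcal P(d,M)}\Pr\Big\{\max_{k\le d}|\hat\lambda_k-\lambda_k|>\frac C{\sqrt N}\Big\}\le\frac C{n^2}.\tag{4.1}$$

*In particular, with $N=\lfloor c_0\ln^2n\rfloor$, every process in $\mathcal P(d,M)$ satisfies*

$$\max_{k\le d}|\hat\lambda_k-\lambda_k|=O\Big(\frac1{\ln n}\Big)\quad\text{almost surely},$$

*and the expected error is $O(1/\ln n)$ uniformly over the class.*

REMARK 2. Only the constant $c_0$ in the block length requires knowledge of $M$. Any choice $N\to\infty$ with $N=o(\ln^2n)$ gives the almost sure rate $N^{-1/2}$ for all $M$ at once.

### 4.2. *Proof*

PROOF OF THEOREM 3. Constants now depend on $d$ and $M$, and we may assume that $n$ is large.

*The true products.* By Condition 3(c) and Cauchy's estimates, (1.2) is a $C$-analytic function of $(X_t,\boldsymbol X_{t-1})$. Its last entry is $\pm\det J_t$. This entry is affine in $X_t$, with slope $\partial_df_2/f_2$. If it were uniformly small on the cube, then $\partial_df_2$ and hence $\partial_df_1$ would be uniformly small. By Condition 3(d), its maximum modulus is therefore at least $c$. Lemma 3 then bounds every $L^p$ norm of $\ln|\det J_t|$, both under Lebesgue measure and under the law of the series.

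The chain $Y_t=\boldsymbol X_{td}$ satisfies Condition 1, with transition density at most $M^{2d}$. The product of $d$ consecutive Jacobians is a function of $(Y_{t-1},Y_t)$. By the preceding paragraph, it and its exterior powers satisfy Condition 2 with a larger constant. Theorem 1 applies, and fewer than $d$ leftover factors contribute a bounded amount in $L^p$. Lemma 2, with $\lambda=\Lambda_k$, gives

$$\|W_N(\wedge^kJ)\|_4\le C\sqrt N,\qquad|\Lambda_k|\le C.\tag{4.2}$$

*The local linear fits.* Call a cell *good* if its probability $\pi$ is at least $h^{d+1/10}$. The other cells have total probability at most $2^dh^{1/10}$. For a good cell with center $\boldsymbol x$, put

$$U_t=\big(1,(\boldsymbol X_{t-1}-\boldsymbol x)/h\big)^{\mathsf T}I(\boldsymbol X_{t-1}\in\text{cell}),\qquad\Gamma_n=\frac1n\sum_{t=1}^nU_tU_t^{\mathsf T}.$$

Conditionally on the cell, $(\boldsymbol X_{t-1}-\boldsymbol x)/h$ has density at most $Ch^{-1/10}$ on a unit cube. An affine function with a unit coefficient vector has modulus at most $s$ on a part of that cube of volume at most $Cs$. Hence the least eigenvalue of $E\Gamma_n$ is at least $c\pi h^{1/5}$.

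For $i=1,2$, the normal equations give

$$\begin{pmatrix}\hat m_i-m_i(\boldsymbol x)\\ h\{\hat{\boldsymbol g}_i-\nabla m_i(\boldsymbol x)\}\end{pmatrix}=\Gamma_n^{-1}\frac1n\sum_{t=1}^nU_t\{X_t^i-m_i(\boldsymbol X_{t-1})+O(h^2)\},\tag{4.3}$$

where $O(h^2)$ is the Taylor remainder. The variables $U_t\{X_t^i-m_i(\boldsymbol X_{t-1})\}$ are bounded and centered.

There are at most $Cn$ cells, and $h^{d+3}\ge n^{-1/3}$. Apply (2.2) with large $p$. Outside an event of probability $Cn^{-2}$, the averages of these centered variables and the entries of $\Gamma_n-E\Gamma_n$ are at most $h^{d+3}$ in modulus in every cell. In a good cell $h^{d+3}\le\pi h^2$, so (4.3) is $O(h^{9/5})$.

Since $m_2-m_1^2=f_2^2\ge M^{-2}$, comparison of (1.5) with (1.2) yields

$$\|\wedge^k\hat J_t-\wedge^kJ_t\|\le Ch^{4/5}\le h^{1/2}=:e^{-L}\tag{4.4}$$

whenever $\boldsymbol X_{t-1}$ lies in a good cell. Here $L\ge c\ln n$.

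*The median.* Call a block in (1.6) *regular* if all its states $\boldsymbol X_{t-1}$ lie in good cells and, for every $k$, the quantity (2.1) for $\wedge^kJ$ on the block is at most $C_1\sqrt N$. By (4.2), we can choose $C_1\ge1$ so that a block is irregular with probability at most $1/8+2^dNh^{1/10}\le1/4$.

Regularity depends only on the true model and on the observations in the block and the $d$ preceding ones. By (2.2), more than half the blocks are regular except with probability $Cn^{-2}$.

Choose $c_0$ so that $C_1\sqrt N\le L/4$. By (4.4) and Lemma 1, each regular block gives a value within $(C_1\sqrt N+1)/N$ of $\Lambda_k$. The median therefore satisfies the same bound, which proves (4.1). The Borel–Cantelli lemma gives the almost sure statement, and the truncation in (1.6) gives the bound in expectation. □

## 5. OPTIMALITY OF THE RATE

### 5.1. *Main results*

Let $F$ be a function on $[-1,1]$ with $|F|\le1/4$. Consider the seasonal model with a weak first lag,

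$$X_t=F(X_{t-d})+\varepsilon X_{t-1}+u_t,\qquad0\le\varepsilon\le1/8,\tag{5.1}$$

where the $u_t$ are independent and uniform on $[-1/2,1/2]$. Write $P_\varepsilon$ for its stationary law and $\lambda_1(\varepsilon)$ for its top exponent.

**THEOREM 4.** *Let $d\ge2$, and let $F$ be real analytic on $[-1,1]$ with $F'$ not constant. The laws $P_\varepsilon$ all belong to one class $\mathcal P(d,M)$. There are $c,C>0$ such that, for all large $n$, some $\varepsilon_n\in[n^{-4},n^{-2}]$ satisfies*

$$\lambda_1(\varepsilon_n)-\lambda_1(0)\ge\frac c{\ln n},\tag{5.2}$$

*while the laws of $(X_{1-d},\ldots,X_n)$ under $P_{\varepsilon_n}$ and $P_0$ differ by at most $C/n$ in total variation. The function $F$ can be chosen so that $\lambda_1(0)=0$.*

**COROLLARY 1.** *Let $d\ge2$ and $M\ge M_0(d)$.*

(i) *For large $n$, with the infimum taken over all estimators,*

$$\frac c{\ln n}\le\inf_{\tilde\lambda}\ \sup_{\mathcal P(d,M)}E|\tilde\lambda-\lambda_1|\le\frac C{\ln n}.$$

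*The same bounds hold for the maximum error over the $d$ exponents.*

(ii) *For small $\delta>0$, consider testing $\lambda_1\le0$ against $\lambda_1\ge\delta$ with both error probabilities at most $1/3$ throughout $\mathcal P(d,M)$. The least sample size for which this is possible lies between $e^{c/\delta}$ and $e^{C/\delta}$.*

REMARK 3. The proof of (5.2) also applies when both sequences of Jacobians are evaluated along a series with the fixed law $P_0$. After grouping $d$ steps, this shows that the modulus in Theorem 2 cannot be improved for any matrix size $r\ge2$.

The final result shows the role of analyticity.

**PROPOSITION 1.** *Take $\varepsilon=0$ in (5.1). There are infinitely differentiable functions $F,F_1,F_2,\ldots$, bounded by $1/4$, with $F_j\to F$ uniformly together with every derivative, such that $\lambda_1\ge1$ for $F$ and $\lambda_1=-\infty$ for every $F_j$. For each $n$, the law of the sample under $F_j$ converges in total variation to its law under $F$.*

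REMARK 4. Thus there are classes with fixed bounds on all derivatives on which chaos cannot be detected uniformly at any sample size. The example has Jacobians that are singular on an open set. We have not proved an upper bound for finitely smooth models whose Jacobian determinants are bounded away from zero, or for unbounded series. Corollary 1 concerns the worst case and does not exclude faster rates at particular models.

### 5.2. *Proofs*

PROOF OF THEOREM 4. Constants depend on $d$ and $F$.

*Step 1: the laws are close.* The recursion (5.1) preserves $[-1,1]$. Given the past, $X_t$ has density at most one, and equal to one on $[-1/8,1/8]$. The $d$-step kernel of $\boldsymbol X_t$ therefore satisfies Doeblin's condition with constant $4^{-d}$. This gives a unique stationary law and geometric mixing, uniformly in $\varepsilon$. Condition 3 follows for large $M$.

The one-step kernels for $\varepsilon$ and $0$ differ by at most $\varepsilon$ in total variation. Hence the stationary laws of $\boldsymbol X_0$ differ by at most $4^dd\varepsilon$, and the laws of $(X_{1-d},\ldots,X_n)$ by at most $Cn\varepsilon$.

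*Step 2: the uncoupled product.* Let $b_1,\ldots,b_d$ be the standard basis. For complex $z$, put

$$K_z=zb_1b_1^{\mathsf T}+\sum_{i<d}b_{i+1}b_i^{\mathsf T},\qquad R=b_1b_d^{\mathsf T},\qquad J_t^z=K_z+F'(X_{t-d})R.$$

The Jacobian of (5.1) is $J_t^\varepsilon$. For $N$ a multiple of $d$, define

$$H(z)=E_0\ln\|J^z_{0,N}\|-N\lambda_1(0).$$

Under $P_0$ the series consists of $d$ independent interleaved copies of a first-order chain $\{Z_j\}$. The matrix $J^0_{0,N}$ is diagonal, and $\lambda_1(0)=d^{-1}E_0\ln|F'(X_0)|$. Hence $H(0)$ is the expected maximum of $d$ independent copies of $\sum_{j=1}^{N/d}\phi(Z_j)$, where $\phi=\ln|F'|-d\lambda_1(0)$.

Let $\mathsf P$ be the transition operator of $\{Z_j\}$. By Lemma 3, $\phi$ has moments of all orders and $\mathsf P\phi$ is bounded. Doeblin's condition shows that $\Phi=\sum_{k\ge0}\mathsf P^k\phi$ converges and that $\mathsf P\Phi$ is bounded. Up to a bounded term, $\sum_j\phi(Z_j)$ is a martingale with stationary ergodic increments $\Phi(Z_j)-\mathsf P\Phi(Z_{j-1})$.

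These increments have positive variance. Otherwise $\Phi$ would be almost everywhere constant on almost every transition interval. All these intervals contain $[-1/8,1/8]$, so $\Phi(Z_j)$ would be almost surely constant. Then $|F'|$ would be constant on a set of positive measure, which is impossible for a nonconstant analytic $F'$.

The expected maximum of two centered variables is half their expected absolute difference. Since $d\ge2$, the martingale central limit theorem gives

$$H(0)\ge c_1\sqrt N\quad\text{for large }N.\tag{5.3}$$

*Step 3: choice of the coupling.* Let $N$ be the least multiple of $d$ exceeding $C_2\ln^2n$, where $C_2$ will be a large constant. For each path, $z\mapsto\ln\|J^z_{0,N}\|$ is subharmonic, and it is at most $CN$ for $|z|\le1$.

Let $\mu$ be the harmonic measure at the origin of the slit disc

$$\{|z|<n^{-2}\}\setminus[n^{-4},n^{-2}].$$

Then $H(0)\le\int H\,d\mu$. By Beurling's estimate (Garnett and Marshall, 2005), the mass that $\mu$ gives to the circle is at most $C(n^{-4}/n^{-2})^{1/2}=C/n$. By (5.3), for large $n$ there is therefore a point $\varepsilon=\varepsilon_n$ of the slit with $H(\varepsilon)\ge c_1\sqrt N/2$.

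Since $|\det J_t^\varepsilon|=|F'(X_{t-d})|$, the variable $\ln\|J^\varepsilon_{0,N}\|$ has $L^2$ norm at most $CN$ under both $P_0$ and $P_\varepsilon$. By Step 1 and the Cauchy–Schwarz inequality, its two expectations differ by at most $CN(N\varepsilon)^{1/2}=o(1)$. Thus

$$E_\varepsilon\ln\|J^\varepsilon_{0,N}\|\ge N\lambda_1(0)+c_1\sqrt N/3.\tag{5.4}$$

*Step 4: the loss at a junction.* Write $K=K_\varepsilon$ and $m=3d-1$. For real unit vectors $v$ and $w$, consider the polynomial

$$w^{\mathsf T}(K+a_mR)\cdots(K+a_1R)v,\tag{5.5}$$

which is affine in each $a_i$. For $0\le i,j<d$ and $k=m-2-i-j$, one of its coefficients is

$$w^{\mathsf T}K^iRK^kRK^jv=\varepsilon^{k-d+1}(w^{\mathsf T}K^ib_1)(b_d^{\mathsf T}K^jv).$$

Here $K^ib_1=b_{i+1}+O(\varepsilon)$ and $b_d^{\mathsf T}K^j=b_{d-j}^{\mathsf T}$. For some $i$ and $j$, this coefficient therefore has modulus at least $c\varepsilon^{2d-2}$. Because $F'$ takes two distinct values, (5.5) with $a_i=F'(x_i)$ has maximum modulus at least $c\varepsilon^{2d-2}$ on $[-1,1]^m$. By Lemma 3, the logarithm of its modulus has $L^1$ norm at most $C\ln(1/\varepsilon)$, uniformly in $v$ and $w$.

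Now use (3.7) with $m$ middle factors. The vector $v$ depends on observations before the $m$ that enter those factors, and $w$ on observations after them. Bound the conditional density of these $m$ observations and the next $d$ by one. The law of the remaining future depends only on the latter $d$. Integrating over the middle observations first gives

$$E_\varepsilon D_{J^\varepsilon}(0,kN,(k+1)N)\le C\ln n\quad\text{for all }k\ge1,$$

with $C$ independent of $C_2$. As in (3.11), together with (5.4),

$$\lambda_1(\varepsilon)-\lambda_1(0)\ge\frac{c_1\sqrt N/3-C\ln n}{N}.$$

Taking $C_2$ large proves (5.2).

*Step 5: the boundary of chaos.* For $F(x)=\frac14\sin\omega x$ with $\omega\ge1$,

$$d\lambda_1(0)=\ln(\omega/4)+E_0\ln|\cos\omega X_0|.$$

The stationary density is at most one and, as in Step 1, is continuous in $\omega$ in total variation. The last expectation is therefore continuous and bounded in $\omega$. It is also nonpositive. The right-hand side is thus negative at $\omega=1$ and positive for large $\omega$, so it has a zero. □

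PROOF OF COROLLARY 1. The upper bounds follow from Theorem 3; the test rejects when $\hat\lambda_1>\delta/2$.

For the lower bounds, take $F$ with $\lambda_1(0)=0$. With at most $n$ observations, every test between $P_0$ and $P_{\varepsilon_n}$ has error probabilities summing to at least $1-C/n$. By (5.2), any estimator therefore errs by at least $c/(2\ln n)$ with probability at least $1/2-C/n$ under one of the two laws. This proves (i). For (ii), take $n=\lfloor e^{c/\delta}\rfloor$, so that $\lambda_1(\varepsilon_n)\ge\delta$. □

PROOF OF PROPOSITION 1. Let $F(0)=0$ and $F'(x)=b\exp(-|x|^{-1/2})\cos\omega x$, with $F'(0)=0$. For each $b>0$ we can choose $\omega\ge1$ so large that $|F|\le1/8$. The stationary density is at most one, so

$$d\lambda_1\ge\ln b-\int_{-1}^1\big\{|x|^{-1/2}+\big|\ln|\cos\omega x|\big|\big\}\,dx.$$

The integral is bounded uniformly in $\omega\ge1$. Hence $\lambda_1\ge1$ for large $b$.

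Let $\chi$ be smooth, compactly supported and equal to one near zero. Define $F_j(0)=0$ and $F_j'(x)=F'(x)\{1-\chi(jx)\}$. All derivatives of $F$ vanish at zero, so $F_j\to F$ with all derivatives. After discarding finitely many terms, $|F_j|\le1/4$.

Under $F_j$, the product of $d$ consecutive Jacobians is zero with positive probability, so $\lambda_1=-\infty$. Convergence in total variation follows as in Step 1 above. □
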